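# The Capacity of a Survivable Ring without Slot Interchange

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Demand Routing and Slotting Problem, each demand on an undirected ring is sent in one direction, and each of its units keeps one slot along the way. That problem sizes only the working traffic. We determine the worst-case capacity needed for working and protection traffic together. We assume that a single link or node may fail, that unaffected traffic may not be moved, and that working slots stay reserved during a failure.

Let $T^*$ be the largest total demand across a two-link cut. Every survivable ring needs $T^*$ slots, and doubling an optimal working capacity can take $2T^*$. We prove that $\lfloor 5T^*/4\rfloor$ slots suffice when backup slots may depend on the failure. When backup slots are fixed in advance and $T^*\ge2$, we prove that $\lfloor 3T^*/2\rfloor-1$ suffice. Both bounds are attained for every such value of $T^*$. With failure-dependent backup slots and one node that can interchange slots, the optimum is always exactly $T^*$.

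The main tool is an extension of a theorem of Tucker. Circular arcs of load $L$ can be colored with $\lfloor 3L/2\rfloor$ colors if no two of them cover the circle and no five cover it twice.

## 1. Introduction

A ring is installed so that traffic can be sent the other way around when a link or node fails. Its links must therefore have room both for the working traffic and for whatever is diverted after a failure. Two operating rules make this room hard to use. A demand may not be split between the two directions, and each unit of a demand must keep the same slot, or wavelength, from end to end.

Carpenter, Cosares and Saniee [CCS97] introduced the Demand Routing and Slotting Problem [DRSP] to size the working traffic under these rules. Let $T^*$ be the largest total demand separated by two links. They showed that the DRSP optimum $C^*$ lies between $T^*/2$ and $T^*$, and that both extremes occur.

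The customary architecture sets aside an equal amount of capacity for protection, so it can need $2T^*$ slots. On the other hand, no survivable ring can manage with fewer than $T^*$, whatever its equipment. We ask how much of this factor of two is really caused by the operating rules. Better approximations for DRSP, such as those of [Kum98] and [Che04] for unit demands, cannot settle the question, because the factor remains even when DRSP is solved exactly.

We answer the question for path protection against a single failure, with unaffected traffic left in place and working slots kept reserved. Demand sizes are arbitrary positive integers. The results are as follows.

1) If the backup slot of a unit may depend on the failure, then $\lfloor 5T^*/4\rfloor$ slots always suffice. No unit needs more than two backup slots. For every value of $T^*$, some instance needs this many slots.

2) If every unit has one fixed backup slot, the exact worst case is $\lfloor 3T^*/2\rfloor-1$ for every $T^*\ge2$.

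3) If backup slots may depend on the failure and one node can interchange slots, every instance needs exactly $T^*$ slots. In this setting, forbidding split demands costs nothing.

All three designs can be found in time polynomial in the numbers of nodes and demand units. The first result is the principal one, and it rests on a new coloring theorem for circular arcs.

Section 2 describes the protection mechanisms and the earlier bounds. Section 3 defines the problem and shows that it is NP-hard. Section 4 treats slotting for given routes and proves the coloring theorem. Section 5 chooses the routes, derives the bounds above, and gives the matching examples. Section 6 discusses what remains open.

## 2. Protecting Demands on a Ring

We use the standard forms of path protection (see, for instance, [RM99]). When a unit of demand loses its working route, its two end nodes move it to the opposite route. Under *dedicated* protection, the capacity on that route belongs to the unit alone. Under *shared* protection, several units rely on the same spare capacity. Our designs use both forms on one ring, and may use both for different units of one demand. Some restoration schemes also reuse the surviving portions of failed working routes, a practice called "stub release" [IMG98]. Our designs do not need it.

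Several earlier results bear on the capacity required. Ring Loading, which forbids splitting but ignores slots, is NP-hard [CS94]. It has a solution whose load exceeds $T^*/2$ by at most a constant times the largest demand ([SSW98], [Sku16]). Routes of load $L\ge1$ fit into $2L-1$ slots [Tuck75], and into $L$ slots if one node can interchange them [RS98]. Recovery from failures on rings with limited wavelength conversion was studied in [GRS98], the closest work we know on our model.

Adding $L$ spare slots to Tucker's bound gives a survivable ring with $3L-1$ slots. With a good routing, this is $3T^*/2$ plus a multiple of the largest demand. This bound and $2T^*$ are the best earlier guarantees we know for rings without interchange.

Tucker [Tuck75] also showed that $3L/2$ colors suffice when no three arcs cover the circle. That result has been extended to families that need still more arcs for a cover ([LS99], [Val03]). We need an extension in the opposite direction, to families that do contain covers by three arcs. Karapetyan's bound of $3/2$ times the clique number [Kar80] does not supply it, since the clique number can exceed the load. We borrow two familiar devices from this literature: padding a family to uniform load, and cutting a walk around the ring into color classes.

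## 3. Notation and Problem Formulations

### 3.1. Notation

The ring has $n\ge3$ nodes and $n$ links. Every link has the same slots $1,\dots,N$. Demand $k$ has two distinct end nodes and consists of $d_k$ *units*. The end nodes divide the ring into two complementary arcs, which are the possible routes of the demand.

As in [CCS97], $T(e,f)$ is the number of units whose end nodes are separated by removing links $e$ and $f$. Equivalently, it counts the units for which each route contains exactly one of $e$ and $f$. We write $T^*=\max_{e,f}T(e,f)$.

An *arc* is a nonempty, proper set of consecutive links. Two arcs *overlap* if they share a link, and are *disjoint* otherwise. A family may contain several copies of an arc, and these count as different members. The *load* of a family is the largest number of its members on one link. A *track* is a set of pairwise disjoint arcs.

We use the standard fact that intervals of load $L$ on a line can be partitioned into $L$ tracks.

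### 3.2. The Survivable Sizing Problem

A *design* with $N$ slots consists of three assignments.

**(D1)** Each demand receives one *working route*, used by all its units. The other route is its *backup route*.

**(D2)** Each unit receives a *working slot*. Units with overlapping working routes receive different working slots.

**(D3)** A link $e$ *hits* the units whose working routes contain it. For every link $e$, each unit hit by $e$ receives a *backup slot* for that failure. Its backup route may not overlap any working route assigned to that slot. Nor may it overlap the backup route of another unit that receives the same slot for the same failure.

In (D3) all working slots stay reserved, including those of the units that were hit. A design has *fixed backups* if the backup slot of each unit is independent of $e$. Let $S^*$ be the least $N$ for which a design exists, and let $F^*$ be the least $N$ for a design with fixed backups.

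A design also protects against a node failure. The units passing through the failed node are all hit by either adjacent link, and their backup routes avoid that node. Units ending at the failed node cannot be restored by any design.

### 3.3. The Cut Bound

**Observation 1:** $T^*\le S^*\le F^*$.

**Proof:** When $e$ fails, all $T(e,f)$ units separated by $e$ and $f$ must be carried on $f$, in different slots. The second inequality follows from the definitions. ■

The cut bound remains valid if splitting, slot interchange and rearrangement of unaffected traffic are all permitted.

### 3.4. Components and Complexity

For a given routing, designs for different sets of units can be combined by giving them disjoint sets of slots. We use three components.

**Lemma 1:**

a) One unit can be carried and protected in one slot, with a fixed backup.

b) Units whose working routes form a track can be carried and protected in two slots, with fixed backups.

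c) Suppose the working routes have load at most $L$ and are partitioned into $t$ tracks. Then $t+L$ slots suffice, with at most two backup slots for each unit.

**Proof:** For a), use the same slot on both routes. We call this a *private* slot.

For b), put the track in one slot and use the other as the backup slot. A failure hits at most one of the units.

For c), put the tracks in $t$ slots and keep $L$ slots spare. Cut the working routes at some node. Each route yields at most two intervals, and these can be colored with $L$ colors so that overlapping intervals differ. A unit hit by $e$ takes the spare slot given by the color of its interval containing $e$. Units hit by the same link thus take different spare slots. ■

Part b) gives the customary bound $F^*\le2C^*$. Deciding whether the cut bound can be met is difficult.

**Theorem 1:** It is NP-hard to decide whether $S^*=T^*$, and whether $F^*=T^*$, even when every demand has one unit.

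**Proof:** It is NP-complete to decide whether a family of arcs can be partitioned into $L$ tracks [GJMP80]. We may assume that its load is at most $L$ and that it has at least $L$ members. Add single-link arcs until every link has load exactly $L$. This does not change the answer.

Subdivide every link into eight. Then replace each resulting link by a path with $L$ new interior nodes, and cut the $j$th arc over that link at the $j$th new node. In a partition into $L$ tracks, every track covers every link. The two pieces that meet at a new node must therefore lie in the same track, so the answer is again unchanged. Now $n$ is divisible by four, and every arc has fewer than $n/4$ links.

Make each arc a unit demand, and call the arc its short route. Write $\bar e$ for the link opposite $e$. Then $T(e,\bar e)=2L=T^*$ for every $e$. If the arcs form $L$ tracks, Lemma 1b gives $S^*=F^*=2L$.

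Conversely, suppose a design has $2L$ slots. When $e$ fails, the units separated by $e$ and $\bar e$ occupy every slot on $\bar e$. A long working route would contain some opposite pair $e,\bar e$, and would reserve one further slot on $\bar e$. Hence all working routes are short.

Suppose a slot carries some working traffic but none on link $f$. When $\bar f$ fails, this slot must carry a backup route on $f$. By (D3), all its working traffic lies inside a short arc through $\bar f$. In particular, it misses the two links $h,\bar h$ a quarter turn from $f$. Repeating the argument puts its working traffic inside a short arc through $h$, and also inside a short arc through $\bar h$. These arcs are disjoint, a contradiction.

Thus every slot with working traffic covers the whole ring. There are exactly $L$ such slots, and they give the required tracks. ■

## 4. The Slotting Problem

In this section the working routes are given. We assign private slots to certain small sets of arcs, and show that the remaining arcs can be packed well.

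### 4.1. A Coloring Theorem

A *small cover* is either two arcs that together contain every link, or five arcs that together contain every link at least twice. A family is *lean* if it contains no small cover.

**Theorem 2:** A lean family of load at most $L$ can be partitioned into at most $\lfloor 3L/2\rfloor$ tracks.

For example, the theorem applies whenever every arc is shorter than two fifths of the ring. That fraction cannot be increased. Five equally spaced arcs, each slightly longer than two fifths, have load three and overlap pairwise.

Tucker's hypothesis that no three arcs cover the ring also implies leanness. Indeed, given five arcs that cover the ring twice, choose one that is maximal under inclusion. The other four cover its complement twice, and a double cover of a segment by intervals splits into two covers. One of these has at most two members.

For the proof, unroll the ring onto the integers, with $x$ and $x+n$ representing the same node. An arc is drawn as an interval $[a,b]$ with $0<b-a<n$, and may be translated by multiples of $n$. It *passes through* $x$ if some translate satisfies $a<x<b$. It is *maximal* if no member of the family properly contains it.

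A family is *uniform* if all links have the same load. To *pad* a family is to add single-link arcs until it is uniform with a specified load. These added arcs pass through no node.

A *walk* is a sequence of different members drawn as
$$[x_0,x_1],\ [x_1,x_2],\ \dots,\ [x_{m-1},x_m].$$
It *reaches* $y$ if $x_m\ge y$. A walk that reaches $x_0+n$ covers the ring, and one that reaches $x_0+2n$ covers it twice. Consecutive arcs of total length at most $n$ form a track.

**Lemma 2:** In a uniform family, a walk can be extended whenever its two ends represent different nodes.

**Proof:** Uniformity implies that as many arcs start at each node as end there. At its final node, the walk has used one more ending arc than starting arc. An unused arc therefore starts there. ■

**Lemma 3:** Let $X=[a,b]$ be a maximal arc of a uniform family. Start a walk $W$ with $X$, and stop when it first reaches $a+n$. Then $W\setminus\{X\}$ is a track.

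**Proof:** Such a walk exists by Lemma 2. Its last arc starts before $a+n$. That arc must end before $b+n$, since otherwise it would properly contain a translate of $X$. Thus $W\setminus\{X\}$ lies within $[b,b+n]$. ■

For the next two lemmas, let $\mathcal B$ be obtained by padding a lean family to load $L\ge2$. Assume also that **no track of $\mathcal B$ covers the ring**.

Under this assumption, a walk starting at $s$ never has $s+n$ as an endpoint. By Lemma 2, it can be continued until it reaches $s+2n$. Moreover, some arc passes through every node. If none passed through $s$, an arc would start at $s$, and a walk from there would have to stop exactly at $s+n$.

We may therefore define
$$g(x)=\min\{a:\ [a,b]\text{ is a translate of an arc of }\mathcal B\text{ and }a<x<b\}.$$
The arcs attaining this minimum belong to the original lean family. Clearly
$$x-n<g(x)<x,\qquad g(x+n)=g(x)+n.$$

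The map $g$ is also nondecreasing. Let $x<y$. If $g(y)\ge x$, then $g(y)>g(x)$. Otherwise the arc that defines $g(y)$ passes through $x$, so again $g(x)\le g(y)$. We write $g^i$ for the $i$th iterate of $g$.

**Lemma 4:** Let $W$ be a walk in $\mathcal B$ that starts at $s$ and stops when it first reaches $s+2n$. Let $t$ be its last endpoint not exceeding $s+n$. Then $t\ge g(s)+n$. If $g^2(t)\ge s$, then $W$ can be partitioned into at most three tracks.

**Proof:** Cut $W$ from the left into longest possible runs of total length at most $n$. Each run is a track, so its length is strictly less than $n$.

Suppose a run goes from $u$ to $v$ and is not the last. The next arc starts at $v<u+n$ and ends after $u+n$. Hence
$$v\ge g(u)+n.$$
The first run ends at $t$, which proves the first claim.

Now suppose $g^2(t)\ge s$. If there were a fourth run, two further applications of the inequality would put the end of the third run at or beyond $g^2(t)+2n\ge s+2n$. But then the walk would already have stopped. ■

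**Lemma 5:** Suppose that $g^3(x)<x-n$ for every $x$. Then $\mathcal B$ has maximal arcs $X=[a,b]$ and $Y=[c,d]$ such that
$$a<b\le c<d\le a+n\qquad\text{and}\qquad g(c)>a.$$

**Proof:** Fix $x$ and put $x_i=g^i(x)$. For $i\ge1$, choose an arc $A_i$ that starts at $x_i$ and passes through $x_{i-1}$.

The arcs $A_1,A_2$ start at different nodes. If $x_2\le x-n$, they cover the ring, contrary to leanness. Thus
$$g^2(x)>x-n\quad\text{for every }x.\tag{1}$$

By (1), $0<x_i-x_j<n$ when $j-i$ is one or two. By (1) and the hypothesis, $n<x_i-x_j<2n$ when $j-i$ is three or four. So $A_1,\dots,A_5$ start at five different nodes, and are five different arcs. If $x_5\le x-2n$, they cover the ring twice. Leanness therefore gives
$$g^5(x)>x-2n\quad\text{for every }x.\tag{2}$$

Set $a=g(0)$ and $c=g^4(a)+2n$. The bounds above give $a<c<a+n$. Let $X=[a,b]$ and $Y=[c,d]$ be longest arcs starting at $a$ and $c$.

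Both $a$ and $c$ are values of $g$, and a longest arc starting at a value $g(y)$ is maximal. Indeed, it passes through $y$, so any arc containing it also passes through $y$. Such an arc cannot start earlier, and hence cannot be longer.

By (2), $g(c)=g^5(a)+2n>a$. Thus $X$ does not pass through $c$, and $b\le c$. Applying the hypothesis at $g(a)$ gives
$$g(a+n)=g(a)+n>g^4(a)+2n=c.$$
Thus $Y$ does not pass through $a+n$, and $d\le a+n$. ■

**Proof of Theorem 2:** We use induction on $L$. The cases $L\le1$ are immediate. For $L\ge2$, pad the family to a uniform family $\mathcal B$ of load $L$. We discard all added arcs before invoking the induction hypothesis, so the remaining family is lean.

If a track of $\mathcal B$ covers the ring, remove it. The load falls to at most $L-1$, and $1+\lfloor 3(L-1)/2\rfloor\le\lfloor 3L/2\rfloor$.

Otherwise Lemmas 4 and 5 apply. It suffices to find at most three tracks whose removal leaves load at most $L-2$.

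*Case 1: $g^3(x)\ge x-n$ for some $x$.* Put $s=g(x)$. An arc starts at $s$, and monotonicity gives $g^3(s)\ge s-n$. Take a walk from $s$ as in Lemma 4. Its endpoint $t$ satisfies
$$g^2(t)\ge g^3(s)+n\ge s.$$
The walk therefore consists of at most three tracks, and it covers the ring twice.

*Case 2: $g^3(x)<x-n$ for every $x$.* Take $X=[a,b]$ and $Y=[c,d]$ from Lemma 5. Let $W$ be a walk starting with $X$, as in Lemma 3.

Suppose first that $Y\notin W$. Remove $W$ and pad the remainder to load $L-1$. The arc $Y$ is still maximal. Apply Lemma 3 to it, obtaining a walk $W'$. Removing $W'$ leaves load at most $L-2$, and the removed arcs form the three tracks
$$\{X,Y\},\qquad W\setminus\{X\},\qquad W'\setminus\{Y\}.$$

Suppose instead that $Y\in W$. Every arc of $W$ starts in $[a,a+n)$, so $Y$ appears there as $[c,d]$. Continue $W$ until it first reaches $a+2n$, and define $t$ as in Lemma 4. Since $d\le a+n$, we have $t\ge d$. Since $Y$ is maximal, we have $g(d)\ge c$. Consequently
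$$g^2(t)\ge g^2(d)\ge g(c)>a.$$
By Lemma 4, the extended walk consists of at most three tracks. It covers the ring twice, as required. ■

### 4.2. Slotting with Protection

Theorem 2 leads to the following method.

**Protected Slotting Procedure:**

*Step 1:* While the working routes contain a small cover, remove it and give each of its units a private slot.

*Step 2:* Partition the remaining routes into tracks by Theorem 2.

*Step 3:* Protect these tracks with spare slots as in Lemma 1c.

**Theorem 3:** Any given working routes of load $L\ge1$ admit:

a) a design with at most $\lfloor 5L/2\rfloor$ slots, in which each unit has at most two backup slots;

b) a design with at most $3L-1$ slots and fixed backups.

**Proof:** For a), suppose Step 1 removes $i$ pairs and $j$ sets of five. The remaining family is lean and has load at most $L'=L-i-2j$. The number of slots used is at most
$$2i+5j+\lfloor 3L'/2\rfloor+L'\ \le\ \tfrac52(i+2j+L')\ =\ \tfrac52L.$$

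Part b) needs only Tucker's device of opening the ring at a node. Choose a node where some route starts. At most $L-1$ routes pass through it, and we give them private slots. The other routes are intervals on a line, so they form at most $L$ tracks. Apply Lemma 1b to each track. ■

## 5. The Routing Problem

Theorem 3 would give the announced bounds if there were always an unsplit routing of load $T^*/2$. There is not, as a single large demand shows. Private slots overcome this difficulty. Their cost does not depend on the direction of the working route, so they can absorb the split part of a fractional routing.

### 5.1. Routing from the Linear Relaxation

We use the following special case of the theorem of Okamura and Seymour [OS81].

**Integral Routing Property:** Consider a ring with integer link capacities and integer demands. Suppose that at each node the sum of the incident capacities and demands is even. Suppose also that every two links have total capacity at least the demand they separate. Then each demand can be divided into integer amounts on its two routes so that no capacity is exceeded.

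Such a routing can be found in polynomial time ([OS81], [SSW98]).

**Lemma 6:** There is an unsplit routing, together with a set of $q$ units, such that the routes of the remaining units have a load $L$ satisfying
$$q+2L\le T^*.$$

**Proof:** Double every demand and give every link capacity $T^*$. Both conditions of the Integral Routing Property hold. In the resulting routing, let demand $k$ send $y_k$ in one direction and $2d_k-y_k$ in the other, where $0\le y_k\le d_k$.

Take the latter direction as the working route of all $d_k$ units. Set aside $y_k$ of these units, and put $q=\sum_k y_k$.

In the doubled routing, demand $k$ contributes $y_k$ to every link, and a further $2(d_k-y_k)$ to each link of its working route. The load of any link in that routing is therefore $q$ plus twice the number of remaining units on the link. This is at most $T^*$. ■

### 5.2. Capacity Bounds

**Theorem 4:** Every instance satisfies
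$$S^*\le\lfloor 5T^*/4\rfloor,$$
and this bound can be met with at most two backup slots for each unit. If $T^*\ge2$, then also
$$F^*\le\lfloor 3T^*/2\rfloor-1.$$

**Proof:** Use the routing of Lemma 6, and give private slots to the $q$ units set aside. If $L=0$, this uses at most $T^*$ slots with fixed backups, which meets both bounds.

Otherwise apply Theorem 3 to the remaining units. Since $L\le T^*/2$, the two designs have respective sizes at most
$$q+2L+\lfloor L/2\rfloor\le T^*+\lfloor T^*/4\rfloor$$
and
$$q+2L+L-1\le T^*+\lfloor T^*/2\rfloor-1.\qquad■$$

**Corollary 1:** There is a $5/4$-approximation algorithm for $S^*$ and a $3/2$-approximation algorithm for $F^*$. Each runs in time polynomial in $n$ and $\sum_k d_k$.

**Proof:** Small covers can be found by enumeration. The proof of Theorem 2 has at most $L$ stages. Each stage looks for a covering track, which is a directed path from some $s$ to $s+n$. If there is none, it computes $g$ and follows at most two walks. The ratios follow from Theorem 4 and Observation 1. When $T^*\le1$, all units receive private slots and the design is optimal. ■

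Next suppose that one prescribed node can interchange slots. A route passing through that node may then use different slots on its two sides.

**Theorem 5:** With slot interchange at one node and failure-dependent backup slots, the minimum capacity is exactly $T^*$, even though demands may not be split.

**Proof:** Use Lemma 6 and assign $q$ private slots. Cut the other working routes at the interchange node. The resulting intervals fit into $L$ working slots. Add $L$ spare slots and assign them as in Lemma 1c. The total is $q+2L\le T^*$, and the cut bound gives equality. ■

Thus the NP-hard choice of directions in Ring Loading can be avoided when dedicated and shared protection are mixed.

### 5.3. Tightness

The examples consist of equal arcs slightly longer than one third of the ring, a familiar obstruction in circular-arc coloring. All their demands have one unit, so the rule against splitting plays no part.

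**Theorem 6:** For every integer $T\ge2$, there is an instance with unit demands for which
$$T^*=T,\qquad S^*=\lfloor 5T/4\rfloor,\qquad F^*=\lfloor 3T/2\rfloor-1.$$
For $T=1$, a single unit has $T^*=S^*=F^*=1$.

**Proof:** For $T\le3$, take $T$ identical unit demands. The stated values all equal $T$.

Otherwise write $T=2w+r$, with $w\ge2$ and $r\in\{0,1\}$. Use a ring with $n=6w-2$ nodes. For each even $i$, place a unit demand between $i$ and $i+2w$, with indices taken modulo $n$. If $r=1$, add one such demand for $i=1$. There are $m=3w-1+r$ units.

Each unit has a *short* route of $2w$ links and a complementary *long* route. Since $n/3<2w<n/2$, no three short routes are pairwise disjoint, no two short routes cover the ring, and any two long routes overlap. A short route and the long route of a different unit have total length $n$ but are not complementary. They therefore overlap without covering the ring.

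Each link lies on $w$ of the short routes with even $i$. Hence $T^*\le2w+r=T$.

*Failure-dependent backups.* Consider any design with $N$ slots. A slot holds at most two working routes, and if it holds two, both are short. Let $p\le m/2$ be the number of slots holding two, and call their $2p$ units *paired*. Exactly $m-p$ slots carry working traffic.

The backup route of a paired unit is long, so it overlaps the working route of every other unit, including its partner. By (D3), its backup slot carries no working traffic at all. Paired units hit by the same link need different backup slots.

Put $\alpha=2w/n<1/2$. By averaging, some link hits at least $2p\alpha$ paired units. Therefore
$$N\ \ge\ m-p+2p\alpha\ \ge\ \frac m2+m\alpha.\tag{3}$$
For $r=0$, the last expression equals $(5w-1)/2$. For $r=1$, it is strictly greater than $5w/2$. In both cases,
$$N\ge\lfloor 5w/2\rfloor+r=\lfloor 5T/4\rfloor.$$
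The function $\lfloor 5T/4\rfloor$ is strictly increasing on the integers. Theorem 4 therefore forces $T^*=T$ and $S^*=\lfloor 5T/4\rfloor$.

*Fixed backups.* Now each of the $2m$ routes has a single slot. If two routes both avoid a link, both are in use when that link fails. Two routes with the same slot must therefore be disjoint or cover the ring.

Thus short routes sharing a slot are disjoint, and long routes sharing a slot have disjoint complements. A short route can share a slot with a long route only if they are complementary. It follows that each slot serves at most two of the $2m$ routes. Hence
$$F^*\ge m=\lfloor 3T/2\rfloor-1,$$
and Theorem 4 gives equality. ■

**Corollary 2:** Both bounds of Theorem 3 are attained for every $L\ge2$. They remain tight even if stub release is allowed.

**Proof:** Take $w=L$ and $r=0$ above, and prescribe the short routes. The argument for fixed backups involves only routes in use at the same time, so stub release does not affect it.

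For failure-dependent backups, each hit unit needs a slot containing no other active route. Each of the $m-p$ working slots either retains an unaffected unit or held just one unit, which was hit. So $N$ is still at least $m-p$ plus the number of paired units that were hit. This gives (3) again. ■

## 6. Concluding Remarks

In the model of Section 3, Theorems 4–6 account for the factor of two with which we began. Forbidding split demands causes no further worst-case loss. Requiring each unit to keep its slot raises the worst-case capacity from $T^*$ to $\lfloor 5T^*/4\rfloor$. Fixing the backup slots raises it to $\lfloor 3T^*/2\rfloor-1$ for $T^*\ge2$. The rest of the factor comes from dividing the ring into equal working and protection halves.

These bounds are exact as functions of $T^*$. We do not claim that the ratios in Corollary 1 are the best achievable against the true optimum, and we do not improve the approximation ratio for DRSP itself.

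One variant remains open. The lower bound for fixed backups survives stub release, as do the lower bounds for prescribed routes. With freely chosen routes and failure-dependent backups, however, stub release can help.

For example, consider the five-node ring with unit demands $13,24,35,14,25$. Up to subdivision of links, this is the case $T=4$ of Theorem 6, so it needs five slots under (D3). Route every demand to avoid link $(5,1)$. Let $13$ and $35$ share a slot, and give the other three demands one slot each. With stub release these four slots suffice:

- If $(1,2)$ fails, demand $14$ joins the slot of $24$, and $13$ takes the slot vacated by $14$.
- If $(2,3)$ fails, demand $25$ joins the slot of $35$, and the other three hit demands take the three vacated slots.
- Failures of $(4,5)$ and $(3,4)$ are symmetric.

Theorem 4 gives an upper bound of $5/4$ on the worst-case ratio to $T^*$ in this variant. We do not know its exact value.
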